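# A converse to depth separation in neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which functions need depth? For networks of semi-algebraic gates, this question is answered here for every classification problem, in every dimension and under every input distribution. A *wave* of depth $k$ is a $k$-level hierarchy of clusters in which the smallest clusters have balanced labels and no single predicate cuts many sibling clusters. The best error attainable with $k$ layers is half the mass of the heaviest such wave, up to a small additive term and a polynomial change in size, with no change in depth. In the worst case, the absence of waves gives exact computation.

Two companion results show that $k$ and $k+1$ layers have no superpolynomial separation for bounded ReLU targets under the uniform measure, in any dimension, whereas under other measures they have one even against gates of very high degree. Lastly, for standard networks, waves determine the necessary depth up to a constant factor unless $\mathsf{PSPACE}\not\subseteq\mathsf{TC}^0$.

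## 1 Setting and main results

Following Telgarsky (2016), a gate is *$(t,\alpha,\beta)$-semi-algebraic*, or $(t,\alpha,\beta)$-sa, if it evaluates $t$ predicates $\mathbf 1[q\ge0]$ with $\deg q\le\alpha$, and then outputs a polynomial of degree at most $\beta$ selected by their values. Throughout, $t,\alpha,\beta\ge1$. Gates with $\alpha=\beta=1$ are called *piecewise affine*; they include ReLU gates, threshold gates, maximization gates and decision trees.

A network has the input $x\in\mathbb R^d$ as layer 0, each later layer reads the one before, and the last layer is a single gate. The network is a *classifier* if this gate selects among the constants 0 and 1. Thus a ReLU network with $k-1$ hidden layers and a thresholded output is a $k$-layer classifier.

Telgarsky proved that a triangle wave computed in $O(k^3)$ layers cannot be approximated by $k$-layer networks whose $m$ nodes satisfy $mt\alpha\beta\le2^k$. He closed by asking for a characterization of *all* functions that smaller depths approximate poorly. Later work has supplied further examples, most recently an exponential separation between any two adjacent depths of ReLU networks (Safran, 2026).

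The aim here is to supply the characterization. The constructions of Telgarsky and Safran share one geometric pattern, and every function that is hard for $k$ layers of semi-algebraic gates turns out to contain it.

### 1.1 Main result

Fix $k,d,\alpha,\beta\ge1$. Let $\mathcal H_j$ be the family of sets $\{q\ge0\}\subseteq\mathbb R^d$ with $\deg q\le\alpha\beta^{j-1}$, and put $D:=\alpha\beta^{k-1}$. For piecewise affine gates these sets are halfspaces. For a finite measure $\omega$ with total mass $|\omega|$, define
$$\operatorname{cut}(\omega,H):=\min\{\omega(H),\,\omega(H^c)\}.$$

**Definition.** Let $f$ be a $\{0,1\}$-valued function. A *$(k,\eta)$-wave* for $f$ is a finite rooted tree with all leaves at depth $k$, together with a finite measure $\omega_v$ at each node $v$, such that the following hold.

1. The measure at an internal node is the sum of the measures at its children.
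2. Each leaf is balanced: $\omega_v(f=0)=\omega_v(f=1)$.
3. For each node $v$ at depth $j-1<k$ and each $H\in\mathcal H_j$,
$$\sum_{c\text{ child of }v}\operatorname{cut}(\omega_c,H)\le\eta\,|\omega_v|.$$

The *mass* of the wave is that of its root. Given a probability measure $\mu$, let $W_\eta(f,\mu)$ be the supremum of the masses of $(k,\eta)$-waves whose root measure is at most $\mu$.

Networks do not appear in this definition, and condition 3 concerns one predicate at a time. As an example, place $2b^k$ alternately labeled points on a line. Take consecutive pairs as leaves, and repeatedly group $b$ consecutive nodes. A set in $\mathcal H_j$ splits at most $2D$ of any $b$ siblings, so this is a $(k,D/b)$-wave. It is the discrete form of the triangle wave.

Two abbreviations describe the networks constructed below. For $\gamma\in(0,1]$ and a sufficiently large absolute constant $C$, set
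$$Q(\gamma):=\Big\lceil \frac{Cd}{\gamma}\log_2\frac{2dD}{\gamma}\Big\rceil .$$
Say that a $k$-layer network has *budget $Q$* if it has at most $2k^2Q$ nodes, each $(kQ,\alpha,\beta')$-sa with $\beta':=\alpha\beta+dk(\beta-1)$. For budget $Q(\gamma)$, all these parameters are polynomial in $d,k,\alpha,\beta,1/\gamma$. If $\alpha=\beta=1$, the gates remain piecewise affine.

**Theorem 1.1.** *Let $f:\mathbb R^d\to\{0,1\}$ be Borel, let $\mu$ be a Borel probability measure, and let $\eta,\epsilon\in(0,1]$.*

1. *Every $k$-layer classifier $g$ with $m$ nodes, each $(t,\alpha,\beta)$-sa, satisfies*
$$\mu[g\ne f]\ \ge\ \Big(\frac12-mt\eta\Big)W_\eta(f,\mu).$$
2. *Some $k$-layer classifier $g$ with budget $Q(\eta\epsilon/k)$ satisfies*
$$\mu[g\ne f]\ \le\ \frac12W_\eta(f,\mu)+\epsilon .$$
*Apart from the constants in its output gate, this classifier does not depend on $f$.*

Applied to the example with $b=2^{k^2+k+2}$, part 1 recovers Telgarsky's separation in its discrete form. Part 2 says that this method of proof is complete. Since both parts concern the same depth, the theorem also accounts for separations between adjacent depths. Real-valued targets are treated in Remark 3.3.

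The next statement needs no distribution. Say that a set *splits* a list of points if it contains some of them but not all. A *$(0,b)$-nest* is a pair of points with different labels. A *$(j,b)$-nest* is a concatenation of $b$ many $(j-1,b)$-nests, of which no halfspace splits more than $4d+5$.

**Theorem 1.2.** *Let $X\subset\mathbb R^d$ be finite, let $f:X\to\{0,1\}$, and let $\eta\in(0,1]$.*

1. *If $X$ supports no $(k,\eta)$-wave of positive mass, then a $k$-layer classifier with budget $Q(\eta)$ computes $f$ exactly.*

*For piecewise affine gates, moreover:*

2. *If $X$ supports such a wave, then it supports a $(k,7\eta)$-wave whose root is the counting measure of a list of $2b^k$ points, where $b=O\big(\frac{dk}\eta\log\frac{2dk}\eta\big)$.*
3. *Let $b\ge2$. If $X$ contains a $(k,b)$-nest, then every $k$-layer classifier computing $f$ has $mt\ge b/(4d+5)$. If it contains none, then some $k$-layer classifier computing $f$ has $mt\le d^{O(1)}b^{O(k)}$.*

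None of these bounds depends on $|X|$. By part 3, for each fixed $k$, a family of problems has polynomial-size $k$-layer classifiers if and only if it avoids nests of some polynomial arity. The clusters in Safran's construction are nested in this way, with $d$ in place of $4d+5$. That geometry is therefore forced.

### 1.2 Companion results

Telgarsky also suggested that his theorem, which uses the uniform measure and a $[0,1]$-valued target, might extend to $k$ versus $k+1$ layers in high dimension. Under the uniform measure the characterization can be made explicit, and it rules out such an extension. Let $G_N(f)$ be the $L^1$ distance from $f$ to the functions that are constant on the cells of the grid of side $1/N$.

**Theorem 1.3.** *Let $f:[0,1]^d\to[0,1]$ be measurable, let $N\ge1$ be an integer, and consider networks of piecewise affine gates.*

1. *Every $l$-layer network $g$ with $mt\le s$ satisfies $\int|f-g|\ge G_N(f)-2d(s+1)^l/N$.*
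2. *For every $k$, some $k$-layer network $g$ with $mt\le2k^3d^2\lceil N^{1/k}\rceil^2$ satisfies $\int|f-g|=G_N(f)$.*

*In particular, for $\epsilon\in(0,1]$, every $[0,1]$-valued network with $k+1$ layers and $mt\le s$ is within $\epsilon$ in $L^1$ of a $k$-layer network with $mt=O(k^3d^4s^4/\epsilon^2)$.*

Once the measure may be chosen, the suggested extension holds against the whole class of semi-algebraic gates.

**Theorem 1.4.** *Given integers $k\ge1$ and $S\ge2$, set $n:=\lceil3+(k+1)\log_2S\rceil$ and $d:=(n+1)^k$. There exist a $(k+1)$-layer ReLU classifier $f$ on $\mathbb R^d$ with at most $4d$ nodes, and a probability measure $\mu$, such that every $k$-layer classifier $g$ with $mt\alpha\beta\le S$ has $\mu[g\ne f]\ge1/4$.*

For fixed $k$, the lower bound is $2^{\Omega(d^{1/k})}$.

The upper bounds above use the full definition of a semi-algebraic gate, whose table of polynomials may be exponentially long. They do not give small ReLU networks. Indeed, every Boolean function on $\{0,1\}^d$ is a single $(d,1,1)$-sa gate, whereas most have no small ReLU network. For targets that do have small networks, however, any obstruction beyond waves would yield a new circuit lower bound.

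Call a classifier on $[0,1]^d$ *standard* if it consists of ReLU and threshold gates with integer parameters. Its *length* is the number of bits in its description. Let $\mathcal H^{(s)}$ be the family of sets $\{\langle a,x\rangle+a_0\ge0\}$ with integer coefficients of magnitude at most $2^s$.

**Theorem 1.5.** *Either $\mathsf{PSPACE}$ is not contained in nonuniform $\mathsf{TC}^0$, or there is a constant $c$ with the following property. For every $s\ge2$, every standard classifier $f$ of length at most $s$ and any depth, and every $k\le s$, one of these alternatives holds.*

1. *$f$ has a $(k,1/(4s))$-wave of mass 1 with respect to $\mathcal H_1=\dots=\mathcal H_k=\mathcal H^{(s)}$. Under its root measure, every standard $k$-layer classifier of length at most $s$ has error at least $1/4$.*
2. *$f$ is computed exactly by a standard classifier with at most $ck$ layers and length at most $s^c$.*

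## 2 Semi-algebraic networks and query trees

It is convenient to regard each layer as one round of questions about the input.

A *query tree* with no rounds is a polynomial, called a leaf. A query tree with rounds $j,\dots,k$ consists of sets $H_1,\dots,H_{Q_j}\in\mathcal H_j$ and, for each $\sigma\in\{0,1\}^{Q_j}$, a query tree $T_\sigma$ with rounds $j+1,\dots,k$. Its value at $x$ is $T_\sigma(x)$, where $\sigma_i=\mathbf 1[x\in H_i]$. Each subtree defines a function on all of $\mathbb R^d$.

**Lemma 2.1.**

1. *A $k$-layer network with $m$ nodes, each $(t,\alpha,\beta)$-sa, is computed by a $k$-round query tree with $\sum_jQ_j\le mt$ and leaves of degree at most $\beta^k$. For a classifier, the leaves are constants in $\{0,1\}$.*
2. *A $k$-round query tree with constant leaves and all $Q_j\le Q$, where $Q\ge d$, is computed by a $k$-layer network with budget $Q$.*

The proof is bookkeeping and appears in Appendix A.1.

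Two published facts will be used. The *cells* of a list of sets are the nonempty classes of points having the same pattern of membership.

**Fact 2.2** (Warren, 1968; Anthony and Bartlett, 1999, Theorem 8.3). *If $n\ge d$, then $n$ sets $\{q\ge0\}\subseteq\mathbb R^d$ with $\deg q\le D$ have at most $2(2enD/d)^d$ cells.*

Hence there are at most $(11nD)^d$ cells for every $n\ge1$.

**Fact 2.3** (Haussler and Welzl, 1987; Blumer et al., 1989). *Let $\nu$ be a distribution on a finite set, and let $\mathcal R$ be a family of subsets with at most $\Pi(n)$ traces on any $n$ elements. If $n\ge8/\gamma$, then the probability that $n$ independent samples all miss some $R\in\mathcal R$ with $\nu(R)\ge\gamma$ is at most $2\Pi(2n)2^{-\gamma n/2}$.*

The constant $C$ is chosen so that $Q=Q(\gamma)$ satisfies
$$Q\ge 8d/\gamma,\qquad 2\gamma Q>d\log_2(11QD),\qquad 2(22QD)^{2d}\,2^{-\gamma Q/2}<1. \tag{2.1}$$
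Such a choice exists: with $L:=\log_2(2dD/\gamma)\ge1$, one has $\gamma Q\ge CdL$ and $\log_2(QD)\le\log_2C+2L$.

## 3 Depth and waves

Theorems 1.1 and 1.2 are proved in four steps.

1. A query tree with few queries is nearly useless on a wave.
2. A greedy query tree errs on little more than half the mass of some wave.
3. If there is no wave at all, a query tree makes no errors.
4. A wave can be thinned to few points.

The first three steps remain valid when each $\mathcal H_j$ is replaced by a nonempty subfamily.

### 3.1 Waves force errors

Most points of a cluster give the same answers in the first round. On that cluster, the round may as well be skipped.

**Lemma 3.1.** *Let $\omega$ be the root of a $(k,\eta)$-wave for $f$, and let $T$ be a $k$-round query tree with leaves in $\{0,1\}$. Then*
$$\omega[T\ne f]\ge\Big(\frac12-\eta\sum_{j}Q_j\Big)|\omega|.$$

*Proof.* The claim, proved by downward induction on $j$, is that every wave node $v$ at depth $j-1$ and every such tree $T$ with rounds $j,\dots,k$ satisfy
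$$\omega_v[T\neq f]\ge\Big(\frac12-\eta\sum_{i\ge j}Q_i\Big)|\omega_v|.$$
For $j=k+1$, the tree is constant and $\omega_v$ is balanced.

For $j\le k$, let $H_1,\dots,H_{Q_j}$ be the first queries of $T$. For each child $c$ of $v$, let $\sigma(c)$ record the side of each $H_i$ that is heavier under $\omega_c$. The functions $T$ and $T_{\sigma(c)}$ agree outside a set of $\omega_c$-measure at most $\sum_i\operatorname{cut}(\omega_c,H_i)$. The inductive hypothesis for $c$ and $T_{\sigma(c)}$ therefore gives
$$\omega_c[T\ne f]\ge\Big(\frac12-\eta\sum_{i>j}Q_i\Big)|\omega_c|-\sum_{i=1}^{Q_j}\operatorname{cut}(\omega_c,H_i).$$
Sum over $c$ and apply condition 3 to each $H_i$. ∎

### 3.2 Errors force waves

A round of $n$ queries reveals only $O(d\log(2nD))$ bits. Consequently, after few well-chosen queries, no further query is informative.

**Lemma 3.2.** *For every finite measure $\mu$, every $j\le k$ and every $\gamma\in(0,1]$, there are at most $Q(\gamma)$ sets in $\mathcal H_j$ whose cells $c$ satisfy*
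$$\sum_c\operatorname{cut}(\mu|_c,H)\le\gamma|\mu|\qquad\text{for all }H\in\mathcal H_j.$$

*Proof.* Assume $|\mu|=1$. Start with no sets, and add a violating set $H$ as long as one exists. The binary entropy satisfies $h_2(p)\ge2\min\{p,1-p\}$. Each addition therefore raises the entropy of the partition into cells by
$$\sum_c\mu(c)\,h_2\big(\mu(H\mid c)\big)\ge2\sum_c\operatorname{cut}(\mu|_c,H)>2\gamma .$$
After $n$ additions, Fact 2.2 bounds this entropy by $d\log_2(11nD)$. By (2.1), the process stops before $n=Q(\gamma)$. ∎

*Proof of Theorem 1.1.* Part 1 follows from Lemmas 2.1 and 3.1, since $\omega\le\mu$ implies $\mu[g\ne f]\ge\omega[g\ne f]$.

For part 2, set $\gamma:=\eta\epsilon/k$. Choose the first round of queries by applying Lemma 3.2 to $\mu$. Within each cell $v$ reached after $j-1$ rounds, choose round $j$ by applying the lemma to $\mu|_v$. These choices do not involve $f$.

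At each final cell, output the majority label. The resulting tree has error
$$e=\sum_{v\text{ final}}e_v,\qquad e_v:=\min_{y\in\{0,1\}}\mu(v\cap\{f=y\}).$$
By Lemma 2.1, it suffices to find a wave below $\mu$ of mass at least $2e-\epsilon$.

The nodes of this wave are the cells. At a final cell $v$, scale down the heavier label class of $\mu|_v$ to obtain a balanced measure $\omega_v\le\mu|_v$ of mass $2e_v$. Process the other cells from the bottom up. Let $\omega_v$ be the sum of the measures at the children of $v$. If $|\omega_v|<(\epsilon/k)\mu(v)$, reset all measures in the subtree of $v$ to zero.

Conditions 1 and 2 hold by construction. Condition 3 is trivial at a node that was reset. At any other node $v$ of depth $j-1$, and for $H\in\mathcal H_j$,
$$\sum_c\operatorname{cut}(\omega_c,H)\le\sum_c\operatorname{cut}(\mu|_c,H)\le\gamma\mu(v)\le\eta|\omega_v|.$$
The cells at each depth are disjoint, so resets at that depth discard mass at most $\epsilon/k$. The root retains mass at least $2e-\epsilon$. ∎

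**Remark 3.3 (real-valued targets).** For $f:\mathbb R^d\to[0,1]$, consider $F(x,y):=\mathbf 1[y\le f(x)]$ under the product of $\mu$ and the uniform measure on $[0,1]$. A $k$-layer network $g$ gives the $(k+1)$-layer classifier $\mathbf 1[y\le g(x)]$, whose error is at most $\int|f-g|\,d\mu$.

Conversely, let a $k$-round tree $T$ have error $e$ for $F$, and put
$$g_\xi(x):=\frac1M\sum_{i=0}^{M-1}T\Big(x,\frac{i+\xi}M\Big).$$
This is a $k$-round tree with $M$ times as many queries. The same average of $F$ is within $1/M$ of $f$. Averaging over $\xi\in[0,1]$ shows that some $\xi$ has $\int|f-g_\xi|\,d\mu\le e+1/M$. Thus Theorem 1.1 also characterizes $L^1(\mu)$ approximation, to within one layer.

### 3.3 No waves, no errors

For exact computation, one round must break every wave of the next lower depth. Convex duality provides a distribution of queries that threatens all of these waves at once.

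*Proof of Theorem 1.2, part 1.* Call a wave *of type $j$* if it has depth $k-j+1$, parameter $\eta$, and levels tested against $\mathcal H_j,\dots,\mathcal H_k$. The claim, by downward induction on $j$, is as follows. If $Y\subseteq X$ supports no wave of type $j$ with positive mass, then $f|_Y$ is computed by a tree with rounds $j,\dots,k$ and at most $Q:=Q(\eta)$ queries per round.

For $j=k+1$, the set $Y$ supports no nonzero balanced measure, so $f$ is constant on it.

For $j\le k$, let $\Omega$ be the set of probability measures on $Y$ that are roots of waves of type $j+1$. If $\Omega$ is empty, apply the inductive hypothesis directly. Otherwise, let $\mathcal H\subseteq\mathcal H_j$ contain one representative of each of the finitely many traces on $Y$, and define
$$K:=\operatorname{conv}\big\{(\operatorname{cut}(\omega,H))_{H\in\mathcal H}:\omega\in\Omega\big\}.$$

The set $K$ is disjoint from $(-\infty,\eta]^{\mathcal H}$. Indeed, a common point would give a finite convex combination $\sum_ip_i\omega_i$ whose terms $p_i\omega_i$ form the children of the root of a wave of type $j$.

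A linear functional separating these two convex sets, oriented to be bounded above on the second, has nonnegative coefficients. Normalizing it gives a distribution $\nu$ on $\mathcal H$ with
$$\mathbb E_{H\sim\nu}\operatorname{cut}(\omega,H)\ge\eta\qquad\text{for all }\omega\in\Omega .$$

For $x,y\in Y$, let $R_{x,y}$ consist of the sets in $\mathcal H$ that contain exactly one of $x,y$. Fix $\omega\in\Omega$. If $x,y$ are drawn independently from $\omega$ and $p=\omega(H)$, then
$$\Pr[H\in R_{x,y}]=2p(1-p)\ge\operatorname{cut}(\omega,H).$$
Hence the support of every $\omega\in\Omega$ contains a pair with $\nu(R_{x,y})\ge\eta$.

The trace of $R_{x,y}$ on $n$ given sets is determined by the cells containing $x$ and $y$. There are thus at most $(11nD)^{2d}$ traces. By Fact 2.3 and (2.1), some $Q$ sets in $\mathcal H$ separate every pair with $\nu(R_{x,y})\ge\eta$.

Use these sets as round $j$. None of their cells contains the support of a member of $\Omega$, so the inductive hypothesis applies to the part of $Y$ in each cell. This proves the claim, and Lemma 2.1 converts the tree into a network. ∎

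### 3.4 Small waves

The following lemma is proved by random sampling in Appendix A.2.

**Lemma 3.4.** *Let $\alpha=\beta=1$, and suppose a finite set $X$ supports a $(k,\eta)$-wave of positive mass. Let $b\ge2$ and $n:=2b^k$.*

1. *If $\eta b\ge(2d+3)\log_2n$, then the counting measure of some list of $n$ points of $X$ is the root of a $(k,7\eta)$-wave.*
2. *If $\eta\le n^{-3}$, then $X$ contains a $(k,b)$-nest.*

*Proof of Theorem 1.2, parts 2 and 3.* Part 2 is the first statement of the lemma.

For part 3, the counting measures on a nest form a wave with parameter $(4d+5)/(2b)$. By Lemma 3.1, a classifier making no errors has $mt\ge b/(4d+5)$.

If there is no nest, then by Lemma 3.4 there is no wave of positive mass with $\eta=(2b^k)^{-3}$. Part 1 gives a classifier with $mt\le2k^3Q(\eta)^2=d^{O(1)}b^{O(k)}$. ∎

## 4 Adjacent depths

### 4.1 The uniform measure

*Proof of Theorem 1.3.* For part 1, restrict the query tree of $g$ to an axis-parallel line. Round $j$ divides each current interval into at most $Q_j+1$ intervals. The restriction therefore has at most $P:=(s+1)^l$ affine pieces.

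Let $h$ be $g$ clipped to $[0,1]$, so that $|f-h|\le|f-g|$. Counting both pieces and jumps, $h$ has total variation at most $2P$ on each such line.

Let $A_i$ be the operator that averages over the grid interval in coordinate $i$. It is a contraction in $L^1$, and $\|h-A_ih\|_1\le2P/N$. Telescoping gives
$$\|h-A_1\cdots A_dh\|_1\le2dP/N.$$
Since $A_1\cdots A_dh$ is constant on grid cells, part 1 follows.

For part 2, run an $\lceil N^{1/k}\rceil$-ary search in all coordinates at once. This finds the grid cell in $k$ rounds of at most $d\lceil N^{1/k}\rceil$ queries. Output a median of $f$ on that cell, and apply Lemma 2.1.

For the last claim, apply part 1 with $f=g$, $l=k+1$ and $N=\lceil2d(s+1)^{k+1}/\epsilon\rceil$. It gives $G_N(f)\le\epsilon$. Now apply part 2, noting that $N^{1/k}\le3d(s+1)^2/\epsilon$. ∎

### 4.2 One more layer, one more level

As in Safran (2026), each new layer places many tiny copies of the previous problem. Here the copies must evade polynomials of high degree, and the Schwartz–Zippel lemma takes the place of general position. That lemma states that a nonzero polynomial of degree at most $D$ vanishes on at most a $D/M$ fraction of any product of $M$-element sets.

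*Proof of Theorem 1.4.* In this proof, let $D:=S^k$ and $\eta:=2D/2^n$, and test every level of a wave against all polynomials of degree at most $D$. The proof builds $(j+1)$-layer ReLU classifiers $f_j$ in dimension $d_j:=(n+1)^j$, each with a finitely supported $(j,\eta)$-wave of mass 1. Begin with $f_0(z):=\mathbf 1[z\ge0]$ and the uniform measure on $\{\pm1\}$.

*The new layer.* Write $z_+:=\max\{0,z\}$. For $u\in\mathbb R^{d_j\times n}$, $y\in\mathbb R^{d_j}$ and a number $\delta>0$ chosen below, set
$$\theta_i(u):=\sum_{r=1}^n2^{r-1}\big((u_{ir})_+-(u_{ir}-1)_+\big),\qquad f_{j+1}(u,y):=f_j\Big(\frac{y-\theta(u)}\delta\Big).$$
Carrying $y$ as $y_+-(-y)_+$, this adds one layer of $2d_{j+1}$ ReLU gates.

*The centers.* Let $u$ be uniform on $U:=\{\pm1,\dots,\pm2^n\}^{d_j\times n}$. Then $\theta(u)$ encodes the signs of $u$ and is uniform on $\{0,\dots,2^n-1\}^{d_j}$. Given $\theta(u)$, the array $u$ is uniform on a product of $2^n$-element sets.

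Let $q(u,y)$ be a nonzero polynomial of degree at most $D$. Viewed as a polynomial in $u$, it has a coefficient that is a nonzero polynomial in $y$. Applying Schwartz–Zippel first to this coefficient, and then conditionally on $\theta(u)$, gives
$$\Pr_u\big[q(u,\theta(u))=0\big]\le\eta. \tag{4.1}$$

*The wave.* For each $u\in U$, push the wave for $f_j$ forward under $z\mapsto(u,\theta(u)+\delta z)$, and scale it to mass $1/|U|$. This map is affine and preserves labels, so each copy is a $(j,\eta)$-wave for $f_{j+1}$. Make the copies the children of a new root.

It remains to choose $\delta$ so that no set $\{q\ge0\}$ splits the supports of more than $\eta|U|$ copies. Suppose this fails along a sequence $\delta\to0$, and normalize the offending polynomials to have unit coefficient vectors. Along a subsequence, they converge to a nonzero polynomial $q$, and the set $U'\subseteq U$ of split copies is constant.

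For each $u\in U'$, these polynomials have zeros tending to $(u,\theta(u))$. Hence $q$ vanishes at more than $\eta|U|$ centers, contradicting (4.1).

*Conclusion.* The classifier $f_k$ has $1+2\sum_{j=1}^kd_j\le4d$ nodes. A competitor with $mt\alpha\beta\le S$ has $\alpha\beta^{k-1}\le D$ and $mt\eta\le2S^{k+1}/2^n\le1/4$. Lemmas 2.1 and 3.1 finish the proof. ∎

The proof of Theorem 1.5 combines Section 3.3 with a polynomial-space search for the queries, and is given in Appendix A.3.

## 5 Bibliographic notes and open problems

The two earlier results closest to this work are Telgarsky (2016) and Safran (2026), and the definition of a wave abstracts their constructions. Lemma 3.1 is a form of Safran's argument that removes one layer at a time, which in turn resembles round elimination in communication complexity (Miltersen et al., 1998). The main contribution here is the converse. Theorem 1.4 covers more gates than Safran's theorem, but its exponent is weaker and its target weights are not bounded explicitly.

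Chatziafratis et al. (2020) gave sufficient conditions, in terms of periodic points, for the iterates of an interval map to need depth. The separation of Eldan and Shamir (2016) uses the special form of a sum of ridge functions. That of Krishnan and Mossel (2026) concerns exact real outputs on Boolean inputs. Neither of these two is a lower bound against general semi-algebraic gates.

The tools of Section 3 are classical. Lemma 3.2 is an increment argument of the kind used for weak regularity lemmas (Frieze and Kannan, 1999; Trevisan et al., 2009). Measures on hyperplanes, and random samples from them, are standard in range searching and point location (Chazelle and Welzl, 1989; Meiser, 1993). Lemma 3.4 uses sample compression (Littlestone and Warmuth, 1986).

In form, Theorem 1.1 resembles the hard-core lemma of Impagliazzo (1995), with the optimal density of Holenstein (2005). That lemma produces a distribution on which every small circuit fails. A wave also carries a proof of this failure, made of conditions on single predicates.

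Vardi and Shamir (2020) and Vardi et al. (2021) showed that depth separations for suitably regular functions and distributions imply circuit lower bounds. Theorem 1.5 makes no regularity assumption and identifies the exceptions to such a barrier. In exchange, it loses a constant factor in depth and yields a lower bound only for $\mathsf{PSPACE}$. Its use of a Boolean computation to select real queries follows Fournier and Koiran (2000).

Three questions remain open here.

1. Can the loss $b^{O(k)}$ for nests be made polynomial in $b$ and $k$, as it is for waves?
2. Can Theorem 1.5 use waves against all halfspaces, with no bound on their coefficients?
3. The queries in Theorem 1.1 depend only on the unlabeled distribution, but the proof gives no efficient way to find them. For which distributions is there one?

## A Deferred proofs

### A.1 Proof of Lemma 2.1

*Part 1.* Fix the values of all predicates in the layers before $j$. By induction, each node of layer $j-1$ is then a fixed polynomial in $x$ of degree at most $\beta^{j-1}$. The predicates of layer $j$ are therefore membership tests for sets in $\mathcal H_j$, and they form round $j$.

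After round $k$, the output is a fixed polynomial of degree at most $\beta^k$, or a fixed label in the case of a classifier. Unreachable branches may be filled in arbitrarily.

*Part 2.* Pad each round to exactly $Q$ queries. For $1\le j<k$, let layer $j$ output:

- (a) the powers $x_i^{\beta^a}$, for $i\le d$ and $0\le a\le j$;
- (b) the $jQ$ answers from rounds $1,\dots,j$, encoded as $\pm1$;
- (c) the values at $x$ of the $Q$ polynomials queried in round $j+1$.

The predicates of layer 1 are the queries of round 1. For $j>1$, the predicates of layer $j$ are the signs of outputs (b) and (c) of layer $j-1$. In both cases there are at most $kQ$ predicates, and they determine the answers through round $j$.

Given these answers, each output (b) is constant. Each output (a) is a copy or a $\beta$-th power of an input to the layer. Each output (c) is a fixed polynomial in $x$ of degree at most $\alpha\beta^j$.

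For a monomial $x^e$ of such a polynomial, write
$$e_i=r_i\beta^{j-1}+\sum_{0\le a<j-1}e_{ia}\beta^a,\qquad 0\le e_{ia}\le\beta-1.$$
Then $\sum_ir_i\le\alpha\beta$. So $x^e$ is a monomial of degree at most $\alpha\beta+dk(\beta-1)=\beta'$ in the powers available from layer $j-1$.

Each of these layers has at most $k(d+Q)\le2kQ$ nodes. Layer $k$ is a single gate that outputs the constant at the selected leaf. ∎

### A.2 Proof of Lemma 3.4

Discard nodes of zero mass, and generate a random list recursively. At an internal node $v$, draw $b$ children independently with probabilities $|\omega_c|/|\omega_v|$. Generate an independent list from each draw, and concatenate them. At a leaf, draw one point from its measure conditioned on each label.

The list generated from the root has $n$ entries, arranged in a complete $b$-ary tree of pairs. A uniformly chosen entry of a list generated from $c$ has law $\omega_c/|\omega_c|$.

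Fix an internal position in the $b$-ary tree, and condition on the wave node $v$ drawn there. Its sublists $A_1,\dots,A_b$ are independent.

*A fixed halfspace.* For a halfspace $H$, let $Z_i(H)$ be the smaller of the fractions of $A_i$ inside and outside $H$. If $A_i$ comes from child $c$, then $Z_i(H)$ is at most the fraction of $A_i$ on the side that is lighter under $\omega_c$. Condition 3 therefore gives
$$\mathbb E\,Z_i(H)\le\eta,\qquad\Pr[Z_i(H)>0]\le n\eta. \tag{A.1}$$

*Reduction to few halfspaces.* Suppose a halfspace divides the entries of $A_1,\dots,A_b$ into nonempty sets $P$ and $N$. Let $w\ne0$ be the point of least norm in $\operatorname{conv}(P-N)$. By Carathéodory's theorem, $w$ is a convex combination of $d+1$ differences $p_r-q_r$, with $p_r\in P$ and $q_r\in N$. It is also the point of least norm in the convex hull of these differences, so they determine it.

All $p\in P$ and $q\in N$ satisfy $\langle w,p-q\rangle\ge\|w\|^2$, with equality for every difference that has positive weight in the combination. Hence some $p_r$ minimizes $\langle w,\cdot\rangle$ over $P$, and
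$$\{x:\langle w,x\rangle\ge\min_r\langle w,p_r\rangle\}$$
contains $P$ and misses $N$.

It thus suffices to consider at most $n^{2d+2}$ halfspaces, one for each choice of $2d+2$ positions in the list. Fix such a choice, and condition on the at most $2d+2$ sublists that it involves. The halfspace is now fixed, and (A.1) applies independently to the remaining sublists. Over all internal positions of the tree, there are at most $n^{2d+3}$ choices.

*Part 1.* By the Chernoff bound, the sum of the remaining $Z_i$ reaches $6\eta b$ with probability at most $2^{-6\eta b}<n^{-(2d+3)}$. By a union bound, some outcome has
$$\sum_iZ_i(H)\le6\eta b+(2d+2)\le7\eta b$$
at every position and for every $H$. This is condition 3 for the counting measures, with parameter $7\eta$.

*Part 2.* The probability that at least $2d+4$ of the remaining sublists are split is at most $(bn\eta)^{2d+4}\le n^{-(2d+4)}$. By a union bound, in some outcome every halfspace splits at most $(2d+3)+(2d+2)=4d+5$ sublists at every position. This outcome is a nest. ∎

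### A.3 Proof of Theorem 1.5

*The lower bound in alternative 1.* Consider a standard $k$-layer classifier of length at most $s$, with the predicates of earlier layers fixed. Each coefficient of the affine function entering a gate is a sum of products of parameters along distinct paths. It is therefore an integer of magnitude at most $\prod_w(1+|w|)\le2^s$, where $w$ ranges over the parameters.

The query tree of this classifier thus uses at most $s$ queries along any branch, all from $\mathcal H^{(s)}$. Lemma 3.1 gives error at least $1/4$.

*A tree in the absence of waves.* Suppose $f$ has no such wave. The family $\mathcal H^{(s)}$ is finite. Form a finite set $X\subset[0,1]^d$ by taking, from each of its cells, one point of each label that occurs there.

The argument of Section 3.3 gives a $k$-round tree over $\mathcal H^{(s)}$ that is correct on $X$, with $Q=Q(1/(4s))=s^{O(1)}$ queries per round. By the choice of $X$, this tree is correct on the whole cube.

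*Finding queries in polynomial space.* A *position* consists of a list of answered queries and a number of remaining rounds. With no rounds left, call the position winning if $f$ takes at most one value on the points of the cube consistent with the list. With rounds left, call it winning if some batch of $Q$ queries leads to a winning position for all $2^Q$ answers. The initial position is winning.

To test a final position, enumerate the activation patterns of $f$. For each pattern, check the feasibility of a system of strict and non-strict linear inequalities of polynomial size. Recursion then decides every position in polynomial space.

Consequently, the bits of the lexicographically first winning batch, and the label at a winning final position, form a single language in $\mathsf{PSPACE}$. Here the description of $f$, and $s$, $Q$ and $k$ in unary, are part of the input. If $\mathsf{PSPACE}$ is contained in nonuniform $\mathsf{TC}^0$, these bits are computed by threshold circuits of some fixed depth and polynomial size.

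*Evaluating queries.* Encode each coefficient of a query as the difference of two binary numbers. For a bit $z$ and $x_i\in[0,1]$, the product $zx_i$ equals $(x_i+z-1)_+$. One ReLU layer and one threshold layer therefore answer a batch of queries from its bits.

The input and all earlier bits are nonnegative, so ReLU gates can carry them forward. Alternating the selection and evaluation of queries $k$ times, and then computing the label, gives a standard classifier for $f$ with $O(k)$ layers and length $s^{O(1)}$. ∎
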